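\documentclass{article}
\usepackage{amssymb,amsmath}

\newcounter{punct}[section]
\renewcommand{\thepunct}{\thesection.\arabic{punct}}
\newcommand{\punct}[1]{\par\medskip\refstepcounter{punct}{\bf\thepunct. #1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\law}{law}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\def\U{\mathrm U}\def\Mat{\mathrm{Mat}}
\def\E{\mathbf E}\def\bP{\mathbf P}
\def\cK{\mathcal K}\def\cH{\mathcal H}
\def\la{\langle}\def\ra{\rangle}
\def\epsilon{\varepsilon}\def\kappa{\varkappa}\def\phi{\varphi}
\def\le{\leqslant}\def\ge{\geqslant}
\def\sm{\smallskip}

\begin{document}

\begin{center}
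\Large\bf
Characteristic functions of Haar unitary matrices\\
and their distance from Gaussian analytic functions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small Let $\chi$ be the Livshits characteristic function of a Haar distributed element of $\U(n+m)$. It is a random rational inner function with values in $n\times n$ matrices. For fixed $n$ and large $m$, the function $\sqrt m\,\chi$ is close to a power series with independent standard Gaussian coefficients. We find how much of $\chi$ can be observed before this approximation fails. For the values at the zeros of an arbitrary finite Blaschke product $b$, the total variation distance between the two laws equals $\min\bigl(1,n^2m^{-1}(\int|b'|^3)^{1/2}\bigr)$ up to absolute constant factors. In particular, for the first $k$ Taylor coefficients it tends to zero if and only if $n^4k^3=o(m^2)$. We also obtain the first non-Gaussian correction and, when $n\max|b'|=o(m)$, the limit of the distance.}

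\section{The statement}

\punct{The question.}
Write a matrix $g\in\U(n+m)$, where $n,m\ge1$, in block form, and consider its Livshits characteristic function:
$$
g=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix},\qquad
\chi(\lambda)=\alpha+\lambda\beta(1-\lambda\delta)^{-1}\gamma=\sum_{j\ge0}c_j\lambda^j .
$$
The values of $\chi$ are $n\times n$ matrices, contractive in the unit disk and unitary on the circle. Neretin \cite{Ner} computed the measure on such functions induced by the Haar measure, and placed it beside the theory of Gaussian random functions.

The two subjects are linked by a theorem of Krishnapur \cite{Kri}. For fixed $n$ and $m\to\infty$, any fixed number of Taylor coefficients of $\sqrt m\,\chi$ converge in law to those of
$$
G(\lambda)=G_0+G_1\lambda+G_2\lambda^2+\dots,
$$
where all entries of all $G_j$ are independent standard complex Gaussian variables.

On the other hand, $\chi$ is rational and bounded, and $G$ is neither. So we ask: {\it at how many points, and at which points, must the function be evaluated to tell $\sqrt m\,\chi$ from $G$?} A count of parameters shows that about $m/n$ points suffice. We show that in general far fewer are needed, and that the answer is governed by one integral.

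\punct{Interpolation data.}
Fix {\it nodes} $z_1,\dots,z_k$ in the open unit disk, $k\ge 1$, repetitions being allowed. Set
$$
b(\lambda)=\prod_{j=1}^k\frac{\lambda-z_j}{1-\bar z_j\lambda},\qquad
\rho(t)=|b'(t)|=\sum_{j=1}^k\frac{1-|z_j|^2}{|t-z_j|^2}\quad(|t|=1).
$$
Let $K=H^2\ominus bH^2$ be the model subspace of the Hardy space, and let $\cK=K\otimes\Mat_n$. Denote by $P$ the orthogonal projection onto either of them. To know
$$
Y:=P\chi\in\cK
$$
is the same as to know the values of $\chi$ at the nodes, with derivatives at repeated nodes.

Integrals over the circle are taken with respect to the probability Lebesgue measure. We regard $\cK$ as a real Euclidean space, with $\la f,h\ra=\Re\int\tr fh^*$ and norm $\|\cdot\|$. Denote by $\mu$ the law of $Y$ and by $\mu_0$ the law of $m^{-1/2}PG$. Thus $\mu_0$ has density $\mathrm{const}\cdot e^{-m\|Y\|^2}$. The total variation distance is $\dist(\mu,\mu_0)=\sup_X|\mu(X)-\mu_0(X)|$. Finally, set
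\begin{equation}
\Lambda=\int\rho^3,\qquad M=\max\rho,\qquad
\epsilon=\frac{n^2\sqrt\Lambda}{m},\qquad \kappa=\frac{nM}{m}.
\end{equation}
The letters $c$, $C$ denote positive absolute constants. In limit statements $n$, $m$, $k$ and the nodes may all vary.

\punct{The distance.}

\begin{theorem}\label{th:1}
For all $n$, $m$ and all collections of nodes,
$$
c\min(1,\epsilon)\le\dist(\mu,\mu_0)\le C\epsilon .
$$
If $\epsilon\to\infty$, then $\dist(\mu,\mu_0)\to1$.
\end{theorem}

For $b=\lambda^k$ we observe $c_0,\dots,c_{k-1}$, and $\epsilon=n^2k^{3/2}/m$. For $k$ equally spaced nodes on the circle of radius $r$, the number $\epsilon$ is comparable to
$$
\frac{n^2\sqrt k}{m}\,\max\Bigl(k,\frac1{1-r}\Bigr).
$$

Theorem \ref{th:1} rests on a finer approximation. Let $D=\lambda\,d/d\lambda$, and define a polynomial on $\cK$ by
\begin{equation}\label{eq:W}
W(Y)=-\frac m2\int\tr(Y^*Y)^2+2n\int\rho\,\tr Y^*Y-n\la(D+1)Y,Y\ra+\mathrm{const},
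\end{equation}
the constant being chosen so that $\int W\,d\mu_0=0$. For $s\ge0$ let $\mu_s$ be the probability measure proportional to $e^{sW}\mu_0$.

\begin{theorem}\label{th:2}
For all $n$, $m$ and all collections of nodes,
$$\dist(\mu,\mu_1)\le C\kappa^{1/8}\epsilon.$$
\end{theorem}

We always have $\kappa\le C\epsilon$, so this error is $o(\epsilon)$ as $\epsilon\to0$. I do not claim that the exponent $1/8$ is optimal.

Let $S$ be the operator $P(D+1)$ in the $k$-dimensional complex space $K$, and set
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{n^2(n^2+1)(2\Lambda+k)}{6m^2}+\frac{n^4}{m^2}\tr S^2 .
\end{equation}
We will see that $\epsilon^2/3\le\sigma^2\le2\epsilon^2$.

\begin{theorem}\label{th:3}
If $\kappa\to0$, then $\dist(\mu,\mu_0)-\erf(\sigma/\sqrt8)\to0$.
\end{theorem}

For example, let $n=1$, so that $\chi$ is a random Blaschke product of degree $m$. For its first $k\sim xm^{2/3}$ Taylor coefficients the distance tends to $\erf\sqrt{x^3/8}$.

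If each single value of $\chi$ is nearly Gaussian, then a better choice of covariance cannot move the threshold.

\begin{corollary}\label{cor}
There is an absolute constant $c_*>0$ with the following property. If $n^2\le c_*m(1-|z_j|^2)$ for all $j$, then $\dist(\mu,\pi)\ge c\min(1,\epsilon)$ for every Gaussian measure $\pi$ on the real space $\cK$.
\end{corollary}

\punct{Earlier work.}
The closest result is the theorem of Krishnapur \cite{Kri} quoted above. It concerns weak convergence for fixed $n$ and $k$.

For $b=\lambda$ we observe only the block $\alpha$, and this case is classical. Total variation estimates for blocks go back to Diaconis, Eaton and Lauritzen \cite{DEL}. The threshold $n=o(\sqrt m)$ was found for orthogonal matrices by Jiang \cite{Jia}; see \cite{Jia2} for unitary matrices and \cite{JM}, \cite{Ste} for rectangular blocks. These works start from the explicit density of a block. I do not know a usable formula for the density at general nodes, and the proof below does not need one.

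Total variation estimates for a growing number of traces $\tr g^j$ were obtained by Johansson and Lambert \cite{JL}; see \cite{Irf} for recent sharp asymptotics for fixed powers. Traces depend only on the spectrum of $g$, whereas $Y$ also depends on the eigenvectors.

To bound relative entropy by integration by parts is a familiar idea from the Malliavin calculus, see, e.g., \cite{NPS}. What is specific here is the choice of vector fields: we add a small holomorphic function to $\chi$ and take the inner factor of the sum. The divergence of such a field is explicit, and the error terms are controlled by the $L^6$-norm of the data on the circle.

\section{Proof}

Notation:

\sm

$\bP$ is the probability Haar measure, and $\E$ is the expectation;

$\|f\|_p=(\int\tr(f^*f)^{p/2})^{1/p}$, and $\|f\|_\infty$ is the supremum of the operator norm on the circle;

$[f]_{\ge0}$, $[f]_{>0}$ are the parts of a Fourier series with the indicated frequencies;

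$\cH f=\frac12([f]_{\ge0}+[f]_{>0})$; this is a nonnegative self-adjoint contraction in $L^2$;

$\cK_2$, $P_2$, $Y_2$ are the objects $\cK$, $P$, $Y$ constructed from $b^2$;

$\phi_j$ is an orthonormal basis of $K$, and $e_a$ is the real orthonormal basis of $\cK$ formed by $\phi_jE_{pq}$ and $i\phi_jE_{pq}$, where $E_{pq}$ are matrix units;

$\vartheta=\min_j(1-|z_j|^2)$;

$\Ent(\pi|\pi_0)=\int\log(d\pi/d\pi_0)\,d\pi$.

\sm

We use four standard facts.

\sm

(F1) For $1<p<\infty$ the Riesz projection $f\mapsto[f]_{\ge0}$ is bounded in the norm $\|\cdot\|_p$, with a constant depending only on $p$, see \cite{PX}. The same holds in $L^p$ for functions with values in a Euclidean space. Hence it holds for $\cH$ and for $Pf=[f]_{\ge0}-b[\bar bf]_{\ge0}$.

\sm

(F2) Let $\pi_0=e^{-u}dy$ be a probability measure on a Euclidean space, with $\nabla^2u\ge m$. The inequalities of Pinsker and Bakry--\'Emery (see \cite{BGL}) give
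$$
2\dist(\pi,\pi_0)^2\le\Ent(\pi|\pi_0)\le\frac1{2m}\int\Bigl\|\nabla\log\frac{d\pi}{d\pi_0}\Bigr\|^2d\pi .
$$

(F3) If $\log\int e^{\la y,f\ra}d\pi_0(y)\le s_0+s_1\|f\|^2/4$ for all $f$, then
$$\Bigl\|\int y\,d\pi\Bigr\|^2\le s_1\bigl(\Ent(\pi|\pi_0)+s_0\bigr).$$
This follows at once from the variational formula for entropy.

\sm

(F4) On polynomials of degree $\le6$ in Gaussian variables, the norms of $L^1$, $L^2$, $L^4$ are equivalent with absolute constants (hypercontractivity, see \cite{BGL}).

\punct{Two preparatory lemmas.}
For $|t|=1$ the reproducing kernel of $K$ is
$$
r_t(\lambda)=\sum_j\overline{\phi_j(t)}\phi_j(\lambda)=\frac{1-\overline{b(t)}b(\lambda)}{1-\bar t\lambda},
\qquad \int|r_t|^2=\sum_j|\phi_j(t)|^2=\rho(t).
$$
Set $q(t)=\int\rho\,|r_t|^2$.

\begin{lemma}\label{l:model}
{\rm a)} $\Lambda\ge c\vartheta M^3\ge cM^2$. Hence $\kappa\le C\epsilon$ and $\kappa^3\le C\epsilon^2/(m\vartheta)$.

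{\rm b)} For $f\in\cK$ we have $\|f\|_\infty^2\le M\|f\|^2$ and $\|f\|_\infty^6\le CM\|f\|_6^6$.

{\rm c)} For $y\in K$ we have $\sum_j\la\phi_j\bar y,\cH(\phi_j\bar y)\ra=\la(\rho-D-\frac12)y,y\ra$. In particular, $\la Dy,y\ra\le\la\rho y,y\ra$.

{\rm d)} $\sum_j\|(D+1)\phi_j\|^2\le\Lambda$ and $\iint|r_t(s)|^4=(2\Lambda+k)/3$.

{\rm e)} $q\le M\rho$ and $\int q^{3/2}\le\Lambda$.
\end{lemma}

{\sc Proof.} a) The logarithmic derivative of each summand of $\rho$ along the circle is at most $2/\vartheta$ in modulus. So $\rho\ge M/e$ on an arc of length $\vartheta$. Also $M\ge1/\vartheta$.

b) Apply the H\"older inequality to $f(t)=\int f\bar r_t$. For the second bound note that $|r_t(s)|\le\min(M,2/|s-t|)$, whence $\|r_t\|_{6/5}\le CM^{1/6}$.

c) Let $y=\sum y_l\lambda^l$. For $i\ge0$ the coefficient of $\lambda^{-i}$ in $\phi_j\bar y$ is the complex inner product of $\phi_j$ with $[\lambda^{-i}y]_{\ge0}\in K$. The sum over $j$ of the squared moduli of these coefficients is therefore $\sum_{l\ge i}|y_l|^2$. Subtract these sums from $\sum_j\|\phi_j\bar y\|^2=\la\rho y,y\ra$, with weight $1/2$ for $i=0$ and weight $1$ for $i\ge1$.

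d) Let $b=\sum b_l\lambda^l$. On the circle $Db=\rho b$ and $D^3b=(\rho^3+3\rho D\rho+D^2\rho)b$. It follows that $\sum l^p|b_l|^2=\int\rho^p$ for $p=1,2,3$. Since $\|P\lambda^i\|^2=\sum_{l>i}|b_l|^2$, we get
$$
\sum_j\|(D+1)\phi_j\|^2=\sum_i(i+1)^2\|P\lambda^i\|^2\le\sum_l l^3|b_l|^2=\Lambda .
$$
Next, $|b(s)-b(t)|^4=4|b(s)-b(t)|^2-|b^2(s)-b^2(t)|^2$. Put $s=ut$ and $a_l=4|b_l|^2-|(b^2)_l|^2$. Then
$$\iint|r_t(s)|^4=\int|1-u|^{-4}\sum_l a_l|1-u^l|^2 .$$
The sums $\sum la_l$, $\sum l^2a_l$, $\sum l^3a_l$ equal $2k$, $0$, $-4\Lambda$. It remains to use
$$
\int\frac{l^2|1-u|^2-|1-u^l|^2}{|1-u|^4}=\sum_{j=1}^{l-1}(l-j)j=\frac{l^3-l}6 .
$$

e) The first bound is clear. By the inequalities of H\"older and Young,
$$
\int q^{3/2}\le\iint\rho(t)^{1/2}\rho(s)^{3/2}|r_t(s)|^2
\le\iint\frac{\rho(t)^2+3\rho(s)^2}4|r_t(s)|^2=\Lambda.\quad\square
$$

Set
$$
\tau(\lambda)=\sum_{l\ge1}\lambda^l\tr\delta^l,\qquad T=P\tau\in K .
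$$

\begin{lemma}\label{l:trace}
If a scalar function $f$ is holomorphic near the closed disk, then $\E\, e^{\la\tau,f\ra}\le e^{\la Df,f\ra/4}$. Consequently $\E\, e^{\la T,f\ra}\le e^{M\|f\|^2/4}$ for $f\in K$, and
\begin{equation}\label{eq:T}
\E|T(t)|^4\le Cq(t)^2,\qquad \E\int|T|^3\le C\Lambda,\qquad \E\int|T|^6\le CM^3\Lambda .
\end{equation}
\end{lemma}

{\sc Proof.} We use the usual character expansion, cf. \cite{DS}. By the Cauchy identity,
$$
\exp\Bigl(\frac12\sum_{l\ge1}\bar f_l\tr\delta^l\Bigr)=\sum_\nu a_\nu s_\nu(\delta),\qquad
\sum_\nu|a_\nu|^2=\exp\Bigl(\frac14\sum_l l|f_l|^2\Bigr),
$$
where $s_\nu$ are the Schur functions. The law of $\delta$ is invariant under left multiplication by $\U(m)$. By the Schur orthogonality relations the variables $s_\nu(\delta)$ are pairwise orthogonal, and the nonzero ones satisfy $\E|s_\nu(\delta)|^2=\E\, s_\nu(\delta\delta^*)/s_\nu(1_m)\le1$. This proves the first claim. The others follow from $T(t)=\int T\bar r_t$ and Lemma \ref{l:model}\,c),\,e). \hfill$\square$

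\punct{The vector fields.}
Let $h=\sum h_j\lambda^j$ be a $\Mat_n$-valued function holomorphic near the closed disk. Define a vector field $V_h$ on $\U(n+m)$ by
$$
\dot g=\xi g,\qquad
\xi=\begin{pmatrix}\frac12(w^*-w)&v^*\\-v&0\end{pmatrix},\qquad
v=\sum_{j\ge0}\delta^j\gamma h_j^*,\quad w=\sum_{j\ge0}c_jh_j^* .
$$
Since $\|\delta\|\le1$ and the $h_j$ decay exponentially, this field is smooth. For the same reason $Y$, $Y_2$, $T$ are smooth functions of $g$. In computations we may assume that the spectrum of $\delta$ lies in the open disk, which holds almost surely.

\begin{lemma}\label{l:field}
We have
\begin{align}
V_h\chi&=h-\cH(h\chi^*+\chi h^*)\,\chi,\label{eq:V}\\
\dv V_h&=-\la(2m+n+2\tau)\chi,h\ra,\label{eq:div}
\end{align}
the divergence being taken with respect to the Haar measure.
\end{lemma}

{\sc Proof.} Put $x(\lambda)=(1-\lambda\delta)^{-1}\gamma$ and $y(\lambda)=\lambda\beta(1-\lambda\delta)^{-1}$. Then $g\binom1{\lambda x}=\binom\chi x$. Differentiating the definition of $\chi$, we get
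$$
\dot\chi=(1\;\;y)\,\dot g\binom1{\lambda x}=\tfrac12(w^*-w)\chi+v^*x-yv\chi .
$$
Since $c_j=\beta\delta^{j-1}\gamma$ for $j\ge1$, we have $yv=[\chi h^*]_{>0}$. Unitarity of $g$ gives
$$
x(z)^*x(\lambda)=\frac{1-\chi(z)^*\chi(\lambda)}{1-\bar z\lambda}.
$$
Take the coefficient of $\bar z^j$, multiply it on the left by $h_j$, and sum over $j$. This gives $v^*x=h-[h\chi^*]_{\ge0}\chi$. The constant term of $h\chi^*$ is $w^*$, and (\ref{eq:V}) follows.

The fields $\dot g=\zeta g$ with constant anti-Hermitian $\zeta$ preserve the Haar measure. So $\dv V_h$ is the real trace of the map sending $\zeta$ to the derivative of $\xi$ along $\zeta g$. Two diagonal blocks of this map contribute.

If $\zeta=\begin{pmatrix}0&u^*\\-u&0\end{pmatrix}$, then $\dot\gamma=-u\alpha$ and $\dot\delta=-u\beta$. Hence
$$\dot v=-\sum_j\sum_{l=0}^j\delta^l\,u\,c_{j-l}h_j^*.$$
The real trace of $u\mapsto\dot v$ is $-2\la(m+\tau)\chi,h\ra$.

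If $\zeta=\begin{pmatrix}u&0\\0&0\end{pmatrix}$, then $\dot w=uw$. The map $u\mapsto-\frac12(w^*u+uw)$ of anti-Hermitian matrices has trace $-n\Re\tr w=-n\la\chi,h\ra$. \hfill$\square$

\sm

Since $\chi$ is unitary on the circle, $\|V_h\chi\|\le3\|h\|$. The multiples of $b$ form an ideal, so $P(\tau\chi)=P(T\chi)=P(TY)$. Thus for $h\in\cK$ and any Lipschitz function $F$ on the group,
\begin{equation}\label{eq:ibp}
\E\,V_hF=\E\,F\,\la(2m+n)Y+2P(TY),h\ra .
\end{equation}

Define a real-linear operator $A=A(g)$ in $\cK$ by $V_hY=(1-A)h$. Introduce the form
$$
B(h,f,f',e)=\la\cH(hf^*+fh^*)f',e\ra=\la hf^*+fh^*,\cH(ef'^*)\ra .
$$
Let $h,e\in\cK$, and let $f$, $f'$ be holomorphic near the closed disk. The form vanishes if $b$ divides $f'$. It also vanishes if $b^2$ divides $f$. Indeed, $bh^*\in\lambda H^2$, so in this case $\cH(hf^*+fh^*)=fh^*$ is divisible by $b$. Therefore
\begin{equation}\label{eq:A}
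\la Ah,e\ra=B(h,\chi,\chi,e)=B(h,\chi,Y,e)=B(h,Y_2,Y,e).
\end{equation}
In particular, $\|A\|\le2\|Y\|_\infty$. If $X$ is a Hermitian-valued function, then $\cH X+(\cH X)^*=X$, so
\begin{equation}\label{eq:herm}
\la hf^*+fh^*,\cH X\ra=\la h,Xf\ra .
\end{equation}
Taking $X=YY^*$, we obtain for the transposed operator
\begin{equation}\label{eq:AY}
A^\top Y=P(YY^*Y_2).
\end{equation}

\punct{The sixth moment.}
Set $L=(n^4\Lambda)^{1/3}$, so that $L^3=m^2\epsilon^2$.

\begin{lemma}\label{l:six}
If $M\le m$, then $\E\|Y\|_6^6\le C(L/m)^3=C\epsilon^2/m$.
\end{lemma}

{\sc Proof.} The polynomial $\Phi(Y)=\|Y\|_6^6$ is convex. Apply (\ref{eq:ibp}) to $h=e_a$, $F=\partial_{e_a}\Phi(Y)$, and sum over $a$. Since $\|1-A\|\le3$ and the Hessian of $\Phi$ is nonnegative, the left side is at most $3\E\Delta\Phi$. Hence
$$
6(2m+n)\,\E\|Y\|_6^6\le3\,\E\Delta\Phi+12\,\E\,\|P(T\chi)\|_6\|Y\|_6^5 .
$$
For any matrix $X$ we have $\sum_ae_aXe_a=0$ and $\sum_ae_aXe_a^*=2\rho\tr X\cdot1$. So $\Delta\Phi$ is a sum of a bounded number of terms $\int\rho\tr(Y^*Y)^i\tr(Y^*Y)^{2-i}$, where $i=0,1,2$. Thus
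$$
\Delta\Phi\le Cn\int\rho\tr(Y^*Y)^2\le CL\|Y\|_6^4 .
$$
By (F1), unitarity of $\chi$ on the circle, and (\ref{eq:T}),
$$\E\|P(T\chi)\|_6^6\le CnM^3\Lambda\le C(mL)^3.$$
So the finite number $X_0=(\E\|Y\|_6^6)^{1/6}$ satisfies $mX_0^2\le CL+C\sqrt{mL}\,X_0$. \hfill$\square$

\sm

Until the end of the proof of Theorem \ref{th:2} we assume $\kappa\le1/8$. Then the lemma also applies to $b^2$ and $b^4$, for which $\rho$ is multiplied by $2$ and $4$.

\punct{The lifting of translations.}
For real-linear operators $Q,Q':\cK\to\cK_2$ define $J(Q,Q')\in\cK$ by
$$
\la J(Q,Q'),h\ra=\sum_aB(h,Qe_a,Y,Q'e_a)+\sum_aB(h,Y_2,Qe_a,Q'e_a).
$$

\begin{lemma}\label{l:J}
We have $\|J(Q,Q')\|\le CL\,\|Q\|\,\|Q'\|\,(\|Y\|_6+\|Y_2\|_6)$ and
$$
J(1,1)=2nP(\rho Y+\rho Y_2-DY)-nY .
$$
\end{lemma}

{\sc Proof.} Let $\|Q\|=\|Q'\|=1$, and put $u_a=Qe_a$, $u'_a=Q'e_a$. For a unit vector $x\in\mathbb C^n$, the maps $f\mapsto f(t)x$ and $f\mapsto f(t)^*x$ on the real space $\cK_2$ have squared Hilbert--Schmidt norm $4n\rho(t)$. Hence, pointwise on the circle,
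$$
\sum_au_a^*u_a\le4n\rho,\qquad\sum_au_au_a^*\le4n\rho,
$$
and the same holds for $u'_a$.

Write $|\cdot|$ for the Hilbert--Schmidt norm of a matrix. The first sum in the definition of $J$ pairs the vector function $(hu_a^*+u_ah^*)_a$ with $\cH$ applied to $(u'_aY^*)_a$. The Euclidean lengths of these two vectors are at most $C\sqrt{n\rho}\,|h|$ and $C\sqrt{n\rho}\,|Y|$. By (F1) and the H\"older inequality, the modulus of this sum is at most
$$
Cn\,\bigl\|\sqrt\rho\,|h|\bigr\|_{3/2}\,\bigl\|\sqrt\rho\,|Y|\bigr\|_3
\le Cn\Lambda^{1/3}\|h\|\cdot n^{1/3}\|Y\|_6=CL\|h\|\,\|Y\|_6 .
$$
The second sum is $\la hY_2^*+Y_2h^*,\cH X\ra$, where $X=\sum u'_au_a^*$. The operator norm of $X(t)$ is at most $4n\rho(t)$, so $\|X\|_3\le4L$. Thus the modulus of the second sum is at most $CL\|h\|\,\|Y_2\|_6$.

Now let $Q=Q'=1$. The second sum is $\la h,2n\rho Y_2\ra$ by (\ref{eq:herm}). In the first sum the terms containing $he_a^*$ cancel, because they change sign under $e_a\mapsto ie_a$. What remains is
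$$2n\sum_j\la\phi_jh^*,\cH(\phi_jY^*)\ra=2n\la h,(\rho-D-\tfrac12)Y\ra,$$
by Lemma \ref{l:model}\,c) and polarization. \hfill$\square$

\sm

On the set $\Omega=\{\|Y\|_\infty<1/4\}$ put $R=(1-A)^{-1}$. From now on $Qh=V_hY_2$. By (\ref{eq:V}) and (\ref{eq:A}),
\begin{equation}\label{eq:RQ}
\|R\|\le2,\quad\|R-1\|\le4\|Y\|_\infty,\quad\|Q\|\le3,\quad\|Q-1\|\le2\|Y_2\|_\infty .
\end{equation}
For $e\in\cK$ consider the field $U_e=\sum_a\la Re,e_a\ra V_{e_a}$ on $\Omega$. It satisfies $U_eY=e$. Put $h=Re$. Then
$$
\dv U_e=-\la(2m+n)Y+2P(TY),h\ra+\sum_a\la(V_{e_a}A)h,R^\top e_a\ra .
$$
By (\ref{eq:A}), the last sum is $\la J(Q,R^\top),h\ra$. In the term $2m\la Y,h\ra$ we substitute $h=e+Ah$ and use (\ref{eq:AY}). This gives
\begin{gather}
\dv U_e=\la-2mY+R^\top\Theta,e\ra,\label{eq:divU}\\
\Theta=-2mP(YY^*Y_2)-nY-2P(TY)+J(Q,R^\top).\label{eq:Theta}
\end{gather}
By the H\"older inequality, Lemma \ref{l:J}, and $\Lambda\ge1$,
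$$
\|\Theta\|\le2m\|Y\|_6^2\|Y_2\|_6+2n^{1/3}\|T\|_3\|Y\|_6+CL(\|Y\|_6+\|Y_2\|_6).
$$
Now Lemma \ref{l:six} and (\ref{eq:T}) yield
\begin{equation}\label{eq:Theta2}
\E\,1_\Omega\|\Theta\|^2\le CL^3/m=Cm\epsilon^2 .
\end{equation}

By a {\it weight} we mean a Lipschitz function $\omega\ge0$ on the group, with support in $\Omega$ and $\E\omega^2=1$. Write $\bP_\omega=\omega^2\bP$, and let $\E_\omega$ be the corresponding expectation. Define $\nabla_V\omega\in\cK$ by $\la\nabla_V\omega,h\ra=V_h\omega$.

\begin{lemma}\label{l:score}
Under $\bP_\omega$ the law of $Y$ has the form $p_\omega\mu_0$, where
\begin{equation}\label{eq:score}
\nabla\log p_\omega(Y)=\E_\omega\bigl[R^\top(\Theta+2\nabla_V\omega/\omega)\bigm|Y\bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:ent}
\Ent(p_\omega\mu_0|\mu_0)\le\frac Cm\bigl(\E_\omega\|\Theta\|^2+\E\|\nabla_V\omega\|^2\bigr).
\end{equation}
\end{lemma}

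{\sc Proof.} For a smooth function $F$ on $\cK$ we have $\E\dv(\omega^2F(Y)U_e)=0$. By (\ref{eq:divU}), this means
$$
\E_\omega\,\partial_eF(Y)=-\E_\omega\,F(Y)\,\la-2mY+R^\top(\Theta+2\nabla_V\omega/\omega),e\ra .
$$
So the distributional derivatives of the law of $Y$ are finite measures, absolutely continuous with respect to that law. Therefore the law has a density of class $W^{1,1}$, and (\ref{eq:score}) holds. Inequality (\ref{eq:ent}) follows from (F2) and the Jensen inequality. \hfill$\square$

\punct{The choice of a weight.}
Put $\eta=\kappa^{1/8}$. In proving Theorem \ref{th:2} we may assume that $\eta\epsilon$ is less than a small absolute constant, since otherwise the claim is trivial. By Lemma \ref{l:model}\,a), $\eta^9\le C\eta\epsilon$. So we may assume $\eta\le1/5$, which also justifies the assumption $\kappa\le1/8$.

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Take the weight
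$$
\omega=\mathrm{const}\cdot\psi(\|Y\|_\infty/\eta)\,\psi(\|Y_2\|_\infty/\eta).
$$
By Lemmas \ref{l:model}\,b) and \ref{l:six}, the event $\max(\|Y\|_\infty,\|Y_2\|_\infty)\ge\eta/2$ has probability at most $C\eta^{-6}M\epsilon^2/m\le C\eta^2\epsilon^2$. Outside this event $\omega$ is constant. On it, $|V_h\omega|\le C\eta^{-1}\sqrt M\|h\|$ almost everywhere, for every $h$. Thus
\begin{equation}\label{eq:omega}
\begin{gathered}
\omega^2\le1+C\eta^2\epsilon^2\le2,\qquad \dist(\bP,\bP_\omega)\le C\eta^2\epsilon^2,\\
\E\|\nabla_V\omega\|^2\le CM\epsilon^2\le C\kappa m\epsilon^2 .
\end{gathered}
\end{equation}
Together with (\ref{eq:Theta2}) and (\ref{eq:ent}), this gives
\begin{equation}\label{eq:ent2}
\Ent(p_\omega\mu_0|\mu_0)\le C\epsilon^2 .
\end{equation}
The same function $\omega$ is a weight for $b^2$, and (\ref{eq:ent2}) also holds for the law of $Y_2$ under $\bP_\omega$.

\punct{Unobserved variables. Proof of Theorem \ref{th:2}.}
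The vector $\Theta$ involves $Z=Y_2-Y$ and $T$, which are not functions of $Y$. We show that their conditional means
$$\widehat Z=\E_\omega[Z|Y],\qquad\widehat T=\E_\omega[T|Y]$$
are negligible.

\begin{lemma}\label{l:hidden}
We have $\E_\omega\|\widehat Z\|^2\le C\epsilon^2/m$ and $\E_\omega\|\widehat TY\|^2\le C\kappa^{1/3}m\epsilon^2$.
\end{lemma}

{\sc Proof.} All laws are taken under $\bP_\omega$. The Gaussian measure on $\cK_2$ is a product $\mu_0\otimes\mu_0^\perp$. By the chain rule for entropy and (\ref{eq:ent2}) for $b^2$,
$$\E_\omega\Ent(\law(Z|Y)\,|\,\mu_0^\perp)\le C\epsilon^2.$$
Now (F3) with $s_0=0$, $s_1=1/m$ gives the first claim.

For the second claim, add to $T$ an independent noise in $K$ with density $\chi_0(y)=\mathrm{const}\cdot e^{-\|y\|^2/M}$. Call the sum $T'$, and let $\chi_1$ be its density. Given $T'=y$, the matrix $g$ has the law $\bP_{\omega_y}$, where
$$\omega_y=\omega\cdot\bigl(\chi_0(y-T)/\chi_1(y)\bigr)^{1/2}$$
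is again a weight. Apply (\ref{eq:ent}) to $\omega_y$ and integrate with respect to $\chi_1(y)\,dy$. We get
$$
\E_\omega\Ent(\law(Y|T')\,|\,\mu_0)\le C\epsilon^2+\frac C{mM}\,\E_\omega\sum_a\|V_{e_a}T\|^2 .
$$
Since $V_h\delta=-v\beta$, we have $V_h\tau=-D[\tr\chi h^*]_{>0}$. The map $h\mapsto\tr\chi h^*$ has norm at most $\sqrt n$. By Lemma \ref{l:model}\,d), the squared complex Hilbert--Schmidt norm of $PD$ is at most $\Lambda$. So $\sum_a\|V_{e_a}T\|^2\le2n\Lambda$.

The left side of the last display dominates the mutual information of $Y$ and $T'$. By the symmetry of mutual information,
$$
\E_\omega\Ent(\law(T'|Y)\,|\,\law T')\le C\epsilon^2+\frac{Cn\Lambda}{mM}.
$$
By Lemma \ref{l:trace} and (\ref{eq:omega}), the law of $T'$ satisfies the hypothesis of (F3) with $s_0=C\epsilon^2$, $s_1=2M$. Also $\E_\omega[T'|Y]=\widehat T$. Hence
$$
M\,\E_\omega\|\widehat T\|^2\le C(M^2\epsilon^2+\kappa\Lambda)=C(n^2\kappa^2+\kappa)\Lambda\le Cn^2\kappa\Lambda .
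$$
Recall that $q^{1/2}\le M$. By (\ref{eq:T}), the Jensen inequality, and Lemma \ref{l:model}\,e),
$$
\E_\omega\int|\widehat T|^3\le\Bigl(\E_\omega\int q^{1/2}|\widehat T|^2\Bigr)^{1/2}\Bigl(\E_\omega\int q^{-1/2}|\widehat T|^4\Bigr)^{1/2}\le Cn\kappa^{1/2}\Lambda .
$$
Finally,
$$
\E_\omega\|\widehat TY\|^2\le\Bigl(n\,\E_\omega\int|\widehat T|^3\Bigr)^{2/3}\bigl(\E_\omega\|Y\|_6^6\bigr)^{1/3}\le C\kappa^{1/3}L^3/m.\quad\square
$$

From (\ref{eq:W}) we find
$$\nabla W=P\bigl(-2mYY^*Y+4n\rho Y-2n(D+1)Y\bigr).$$
Comparing this with (\ref{eq:Theta}), (\ref{eq:score}) and the value of $J(1,1)$, we obtain
\begin{multline*}
\nabla\log p_\omega-\nabla W=2P\bigl((n\rho-mYY^*)\widehat Z\bigr)-2P(\widehat TY)+{}\\
+\E_\omega\Bigl[(R^\top-1)\Theta+\bigl(J(Q,R^\top)-J(1,1)\bigr)+2R^\top\nabla_V\omega/\omega\Bigm|Y\Bigr].
\end{multline*}
Each of the five terms has mean square at most $C\eta^2m\epsilon^2$. For the first two this follows from Lemma \ref{l:hidden} and the bound $\|n\rho-mYY^*\|_\infty\le m(\kappa+\eta^2)$, valid on the support of $\omega$. For the third use (\ref{eq:RQ}) and (\ref{eq:Theta2}). For the fourth use (\ref{eq:RQ}), bilinearity of $J$, and Lemmas \ref{l:six} and \ref{l:J}. For the fifth use (\ref{eq:omega}).

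The first and third terms of (\ref{eq:W}) are concave, so $\nabla^2W\le4\kappa m$. Hence
\begin{equation}\label{eq:concave}
\text{for $\kappa\le1/8$ and $0\le s\le2$, fact (F2) applies to $\pi_0=\mu_s$.}
\end{equation}
Taking $s=1$, we get $\dist(p_\omega\mu_0,\mu_1)\le C\eta\epsilon$. By (\ref{eq:omega}), $\dist(\mu,p_\omega\mu_0)\le C\eta\epsilon$. Theorem \ref{th:2} is proved. \hfill$\square$

\punct{Small and critical values of $\epsilon$.}\label{ss:crit}
In this subsection $\kappa\le1/8$, and expectations are taken with respect to $\mu_0$. The entries of $Y(t)$ are now independent Gaussian variables of variance $\rho(t)/m$. Up to a constant, the first two terms of (\ref{eq:W}) form $-\frac m2\int N_t$, where
$$
N_t=\tr(Y^*Y)^2-\frac{4n\rho}m\tr Y^*Y+\frac{2n^3\rho^2}{m^2}
$$
is the Wick-ordered version of $\tr(Y^*Y)^2$ at the point $t$. It is orthogonal to all polynomials of degree $\le3$. The four Wick pairings give
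$$\E N_sN_t=(2n^4+2n^2)\,m^{-4}|r_t(s)|^4 .$$
By Lemma \ref{l:model}\,d), the variance of $W_4:=-\frac m2\int N_t$ is the first summand of (\ref{eq:sigma}), which lies between $\epsilon^2/3$ and $\epsilon^2$. The third term of (\ref{eq:W}) has variance $n^4m^{-2}\tr S^2\le\epsilon^2$. Thus $\E W^2=\sigma^2$ and $\epsilon^2/3\le\sigma^2\le2\epsilon^2$.

Since $W$ has degree $4$, its Hermite expansion gives $\E\|\nabla W\|^2\le8m\sigma^2$. By (\ref{eq:concave}),
\begin{equation}\label{eq:exp}
\log\E\, e^{2W}=\Ent(\mu_0|\mu_2)\le\frac2m\,\E\|\nabla W\|^2\le16\sigma^2 .
\end{equation}

{\it Let $\epsilon$ be small.} Then $\kappa\le C\epsilon$ is also small. From $|e^x-1-x|\le x^2(1+e^x)$, (F4) and (\ref{eq:exp}) we get $\E|e^W-1-W|\le C\epsilon^2$. By Theorem \ref{th:2},
\begin{equation}\label{eq:first}
\mu=(1+W)\mu_0+O(\epsilon^{9/8})
\end{equation}
in the total variation norm. By (F4), $\E|W|$ is comparable to $\epsilon$. This proves both inequalities of Theorem \ref{th:1} for $\epsilon$ below an absolute constant. The upper bound then holds for all $\epsilon$.

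\sm

{\it Let $\kappa\to0$ and $\sigma\to\sigma_0\in(0,\infty)$.} We use the second order Poincar\'e inequality of Chatterjee \cite{Cha}. For a polynomial $F$ of a standard Gaussian vector, with mean $0$ and variance $\sigma^2$, it bounds the total variation distance from $\law F$ to $\mathcal N(0,\sigma^2)$ by
$$
2\sqrt5\,\sigma^{-2}\bigl(\E\|\nabla F\|^4\bigr)^{1/4}\bigl(\E\|\nabla^2F\|_{\rm op}^4\bigr)^{1/4}.
$$
Take $F=W$ in the coordinates $\sqrt{2m}\,Y$. The gradient factor is bounded, by (F4). The Hessian has norm at most $C(\|Y\|_\infty^2+\kappa)$. The Wick formula gives $\E\|Y\|_6^6\le6\epsilon^2/m$, so $\E\|Y\|_\infty^6\le C\kappa\epsilon^2\to0$ by Lemma \ref{l:model}\,b). Moments of a norm of a Gaussian vector are equivalent, so $\E\|Y\|_\infty^8\to0$ as well.

Hence $W$ converges in law to $\sigma_0X$, where $X$ is standard normal. By (\ref{eq:exp}), the variables $e^W$ are uniformly integrable. Using Theorem \ref{th:2}, we obtain
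\begin{equation}\label{eq:window}
\dist(\mu,\mu_0)\to\tfrac12\,\E\bigl|e^{\sigma_0X-\sigma_0^2/2}-1\bigr|=\erf(\sigma_0/\sqrt8).
\end{equation}

\punct{Large values of $\epsilon$.}
To complete the proof of Theorem \ref{th:1}, it suffices to verify the following. {\it Any sequence with $\epsilon\to\epsilon_0\in(0,\infty]$ has a subsequence on which $\dist(\mu,\mu_0)$ stays away from $0$, and tends to $1$ if $\epsilon_0=\infty$.} Theorem \ref{th:3} then follows from Theorem \ref{th:1} and (\ref{eq:window}), by passing to subsequences on which $\sigma$ converges in $[0,\infty]$.

Deleting nodes projects $\cK$ onto a subspace, so it does not increase the distance. It does not decrease $\vartheta$. By the triangle inequality in $L^3$,
\begin{equation}\label{eq:step}
\text{deleting a node $z$ decreases $\epsilon^{2/3}$ by at most }\Bigl(\frac{4n^2}{m(1-|z|^2)}\Bigr)^{2/3}.
\end{equation}
After passing to a subsequence we are in one of three cases.

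\sm

a) {\it $m\vartheta\to\infty$ and $n^2=O(m\vartheta)$.} By Lemma \ref{l:model}\,a), any sequence of subcollections with bounded $\epsilon$ has $\kappa\to0$. If $\epsilon_0<\infty$, we apply (\ref{eq:window}). If $\epsilon_0=\infty$, fix $x>0$. By (\ref{eq:step}) there are subcollections for which $\epsilon$ is bounded and at least $x$. Then (\ref{eq:window}) gives $\liminf\dist(\mu,\mu_0)\ge\erf(x/\sqrt{24})$. Now let $x\to\infty$.

\sm

b) {\it $n\to\infty$ and $n^2/(m\vartheta)\to\infty$.} Keep a single node $z$, with $1-|z|^2=\vartheta$. Then $\|Y\|^2=\vartheta\tr\chi(z)^*\chi(z)$ and $P(TY)=\tau(z)Y$. By Lemma \ref{l:trace}, $\E|\tau(z)|\le C/\vartheta$. Also $[e_a\chi^*]_{\ge0}=e_a\chi(z)^*$. The conjugate-linear part of $A$ has zero real trace, so
$$
\tr A=\sum_a\la e_a\chi^*,\cH(e_a\chi^*)\ra\ge\frac12\sum_a\|e_a\chi(z)^*\|^2=\frac n\vartheta\|Y\|^2 .
$$
Put $X=(m\|Y\|^2-n^2)/n$, and fix a smooth compactly supported function $f\ge0$. Apply (\ref{eq:ibp}) to $h=e_a$, $F=f(X)\la Y,e_a\ra$, and sum over $a$:
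\begin{multline*}
\E\,f(X)\bigl((2m+n+2\Re\tau(z))\|Y\|^2-2n^2+\tr A\bigr)=\\
=\frac{2m}n\,\E\,f'(X)\,\la(1-A)Y,Y\ra .
\end{multline*}
On the support of $f$ we have $m\|Y\|^2=n^2+O(n)$, so the right side is $O(n)$. It follows that
$$
\frac{n^3}{m\vartheta}\,\E f(X)\le O(n)+O\Bigl(\frac{n^2}{m\vartheta}\Bigr),
$$
whence $\E f(X)\to0$. So $|X|\to\infty$ in probability under $\mu$. Under $\mu_0$ the variable $X$ has mean $0$ and variance $1$. Therefore the distance tends to $1$.

\sm

c) {\it $n$ and $m\vartheta$ are bounded.} Order the nodes so that the numbers $t_j=m(1-|z_j|^2)$ increase. Take the orthonormal basis
$$\phi_j=b^{(j)}\,\frac{\sqrt{1-|z_j|^2}}{1-\bar z_j\lambda},$$
where $b^{(j)}$ is the Blaschke product with zeros $z_1,\dots,z_{j-1}$. Suppose that two holomorphic functions bounded by $1$ have the same first $j-1$ coordinates. Their difference is then $b^{(j)}u$ with $|u|\le2$. So their $j$-th coordinates differ by at most $2\sqrt{1-|z_j|^2}$.

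A disk of this radius has measure at most $1-e^{-4t_j}$ for the complex Gaussian law of variance $1/m$. Apply this to one matrix entry of $\chi$. By the Fubini theorem,
$$
\dist(\mu,\mu_0)\ge1-\prod_{j=1}^k\bigl(1-e^{-4t_j}\bigr).
$$
Since $t_1=m\vartheta$ is bounded, the distance stays away from $0$.

Now let $\epsilon_0=\infty$. Set $t_j=\infty$ for $j>k$, and pass to a subsequence on which each $t_j$ has a limit $t_j^*\in[0,\infty]$. If $t_1^*=0$ or $\sup_jt_j^*<\infty$, the product tends to $0$. Otherwise delete the first $l$ nodes, where $l\to\infty$ slowly enough. By (\ref{eq:step}) we still have $\epsilon\to\infty$, and now $m\vartheta\to\infty$. This is case a).

Theorems \ref{th:1} and \ref{th:3} are proved. \hfill$\square$

\punct{Other Gaussian measures.}
It remains to prove Corollary \ref{cor}. First let $\epsilon$ be small. We may assume $\dist(\mu,\pi)\le\epsilon$, and then $\dist(\pi,\mu_0)\le C\epsilon$.

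Use coordinates in which $\mu_0$ is standard, and let $\pi$ have mean $y_0$ and covariance $1+\Gamma$. The one-dimensional marginal along $y_0$ shows that $\|y_0\|\le C\epsilon$. By \cite{DMR}, the distance between centered Gaussian measures with covariances $1$ and $1+\Gamma$ is comparable to $\min(1,\|\Gamma\|_{\rm HS})$. So $\|\Gamma\|_{\rm HS}\le C\epsilon$.

The Hermite coefficients of $d\pi/d\mu_0$ have the generating function $\exp(\la y_0,f\ra+\frac12\la\Gamma f,f\ra)$. Hence $d\pi/d\mu_0=1+F+O(\epsilon^2)$ in $L^2(\mu_0)$, where $F$ is a polynomial of degree $\le2$. By (\ref{eq:first}), (F4), and the orthogonality of $W_4$ to such polynomials,
$$
2\dist(\mu,\pi)\ge\|W-F\|_{L^1(\mu_0)}-C\epsilon^{9/8}\ge c\|W_4\|_{L^2(\mu_0)}-C\epsilon^{9/8}.
$$
The right side is at least $c\epsilon$ for $\epsilon\le\epsilon_1$, where $\epsilon_1$ is an absolute constant.

If $\epsilon>\epsilon_1$ and $c_*$ is small enough, then by (\ref{eq:step}) we can delete nodes until $\epsilon\in[\epsilon_1/2,\epsilon_1]$. A projection of a Gaussian measure is Gaussian, so the previous case applies. \hfill$\square$

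\noindent Key words: inner functions, characteristic functions, Haar measure, Gaussian analytic functions, model spaces, total variation.

\noindent MSC 60B20, 47A48, 30J10, 60F05

\end{document}
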